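\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\A}{\mathcal{A}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{Short proofs of the cascade and locally dissipative realization
theorems for pure Gaussian state covariance assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of two theorems of Ma, Woolley, Petersen and Yamamoto on
generating zero-mean pure Gaussian states with linear quantum systems. The first
says that a cascade of $N$ single-mode oscillators can generate any such state of
$N$ modes. We deduce it from the uncertainty relation, by an argument that also
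covers mixed states. The second says that, if the quadratic Hamiltonian is
unrestricted, such a pure state can be generated with single-mode Lindblad
operators exactly when its graph has an isolated vertex. We deduce it from one
complex Lyapunov equation, and read stability off the diagonal of a triangular
matrix. No parametrization of the generating systems and no controllability test
is used.

\medskip\noindent
\textit{Key words:} Linear quantum system, Covariance assignment, Gaussian state,
Cascade realization, Locally dissipative realization.
\end{abstract}

\section{Introduction}

In covariance assignment one prescribes the solution of a Lyapunov equation and
looks for a stable system that produces it~\cite{HS87}. For a linear quantum
system this is a method of state preparation, because the covariance matrix
determines a zero-mean Gaussian state. Koga and Yamamoto~\cite{KY12} parametrized
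all linear quantum systems whose unique steady state is a given pure Gaussian
state; see also~\cite{Y12}. Their description has three matrix parameters, subject
to a controllability rank condition.

Ma, Woolley, Petersen and Yamamoto~\cite{MWPY18} asked whether the system can be
given a convenient structure, and proved two theorems. By the first, which already
appears in~\cite{MWPY14}, every pure Gaussian state has a \emph{cascade
realization}. The proof writes down couplings from the graph of the state,
assembles them with a formula of Nurdin~\cite{N10}, and checks the result by block
matrix computations. By the second, a pure Gaussian state has a \emph{locally
dissipative realization} if and only if its graph has an isolated vertex. Both
directions of that proof rest on the parametrization in~\cite{KY12}, and the rank
condition is met by means of two unitary matrices and a Vandermonde matrix.
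Zippilli and Vitali~\cite{ZV21} later treated the related problem in which the
Hamiltonian must be passive. They transform the target to the vacuum and obtain
stability from a criterion that excludes dark modes, which is again a
controllability condition.

Here we prove both theorems of~\cite{MWPY18} directly from the definitions. We work
with the Hermitian matrix $W$ of unsymmetrized second moments in place of the real
covariance matrix.

For the cascade theorem, we take the coupling matrix from any factorization of
$W\ge0$. The Hamiltonian induced by cascading involves only those entries of
$\im W$ that link different modes, and these vanish because different modes
commute. The graph and the block computations disappear, and so does the
assumption of purity.

The larger saving is in the locally dissipative theorem. Necessity follows by
restricting the Lyapunov equation to the kernel of $W$. For sufficiency we reverse
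the usual order of design: we choose a stable drift matrix first and recover the
Hamiltonian afterwards. All that is needed is a stable real matrix with a
prescribed symmetric part $-vv^{\top}$, and a triangular matrix will do.

The separate ingredients are known. The complex form of the Lyapunov equation
occurs in \cite[Sec.~III.A]{NPF16} and~\cite{VPJ21}, and its imaginary part is one
of the physical realizability conditions of~\cite{JNP08}. A dissipator is built
directly from the target covariance matrix in \cite[Sec.~VI]{NPF16}. The
factorization and kernel of $W$ for a pure state, and the dark state
condition~\eqref{dark} below, are in~\cite{KY12}. Triangular drift matrices are
familiar from the synthesis of passive cascades~\cite{N10,P11}. Our contribution is
the short route from these ideas to the two theorems; we use none of them without
proof.

\medskip\noindent\textit{Notation.}
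The symbols ${}^{\top}$ and ${}^{\dagger}$ denote the transpose and the conjugate
transpose, and ${}^{\ast}$ denotes the adjoint of an operator. The conjugate
$\bar{C}$ and the parts $\re C$, $\im C$ of a matrix are taken entrywise. The
standard basis of $\mathbb{R}^{N}$ is $e_{1},\dots,e_{N}$. A matrix is
\emph{Hurwitz} if its spectrum lies in the open left half-plane.

\section{Preliminaries}

We use the model of~\cite{MWPY18}. The quadratures
$\hat{x}=[\hat{q}_{1}\,\cdots\,\hat{q}_{N}\;\hat{p}_{1}\,\cdots\,\hat{p}_{N}]^{\top}$
of $N$ modes satisfy
\[
[\hat{x}_{j},\hat{x}_{k}]=i\Sigma_{jk},\qquad
\Sigma=\begin{bmatrix}0&I_{N}\\-I_{N}&0\end{bmatrix},\qquad
\Sigma^{\top}=\Sigma^{-1}=-\Sigma .
\]
A linear quantum system $G=(\hat{H},\hat{L})$ with $K$ vacuum input channels
consists of a Hamiltonian $\hat{H}=\frac12\hat{x}^{\top}M\hat{x}$, with $M$ real
symmetric, and a coupling vector $\hat{L}=C\hat{x}$, with
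$C\in\mathbb{C}^{K\times2N}$. The entries of $\hat{L}$ are the Lindblad operators.
The drift matrix of $G$ is
\begin{equation}\label{drift}
\A=\Sigma\bigl(M+\im(C^{\dagger}C)\bigr).
\end{equation}
All target states have mean zero. The system \emph{uniquely generates} the Gaussian
state with covariance matrix $V=\re\langle\hat{x}\hat{x}^{\top}\rangle$ if $\A$ is
Hurwitz and
\begin{equation}\label{lyap}
\A V+V\A^{\top}+\Sigma\re(C^{\dagger}C)\Sigma^{\top}=0 .
\end{equation}

The matrix of unsymmetrized second moments is
\begin{equation}\label{W}
W\triangleq\langle\hat{x}\hat{x}^{\top}\rangle=V+\tfrac{i}{2}\Sigma\ \ge\ 0 .
\end{equation}
The inequality is the uncertainty relation; it holds because
$u^{\dagger}Wu=\langle(u^{\top}\hat{x})^{\ast}(u^{\top}\hat{x})\rangle$.

A pure Gaussian state is specified by its \emph{graph} $Z=X+iY$, where $X$ and
$Y>0$ are real symmetric $N\times N$ matrices~\cite{MFL11}. Its covariance matrix is
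\[
V=\tfrac12SS^{\top},\qquad
S=\begin{bmatrix}Y^{-1/2}&0\\XY^{-1/2}&Y^{1/2}\end{bmatrix}.
\]
Since $S\Sigma S^{\top}=\Sigma$, we have $W=\frac12S(I_{2N}+i\Sigma)S^{\top}$ for
such a state, that is,
\begin{equation}\label{U}
W=\tfrac12UU^{\dagger},\qquad
U\triangleq S\begin{bmatrix}I_{N}\\-iI_{N}\end{bmatrix},\qquad
U^{\dagger}=Y^{-1/2}\,[\,I_{N}\;\;Z\,].
\end{equation}

The following lemma allows us to design $\A$ without mentioning $M$.

\begin{lem}\label{lem}
Let $\A\in\mathbb{R}^{2N\times2N}$ and $C\in\mathbb{C}^{K\times2N}$. Then
\eqref{drift} and~\eqref{lyap} hold for some real symmetric $M$ if and only if
\begin{equation}\label{clyap}
\A W+W\A^{\top}+\Sigma C^{\dagger}C\Sigma^{\top}=0 .
\end{equation}
\end{lem}

\begin{proof}
The matrix $E=\im(C^{\dagger}C)$ is skew-symmetric, and the only solution
of~\eqref{drift} is the real matrix $M=\Sigma^{\top}\A-E$. The real part
of~\eqref{clyap} is~\eqref{lyap}. The imaginary part of its left side is
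\[
\tfrac12\Sigma(M+E)\Sigma-\tfrac12\Sigma(M^{\top}-E)\Sigma-\Sigma E\Sigma
=\tfrac12\Sigma(M-M^{\top})\Sigma ,
\]
which is zero exactly when $M$ is symmetric.
\end{proof}

\section{The cascade realization}

\subsection{The realization theorem}

The cascade in which the output of $G_{1}=(\hat{H}_{1},\hat{L}_{1})$ drives
$G_{2}=(\hat{H}_{2},\hat{L}_{2})$ is defined by the series product~\cite{GJ09}
\begin{equation}\label{series}
G_{2}\lhd G_{1}=\Bigl(\hat{H}_{1}+\hat{H}_{2}
+\tfrac{1}{2i}\bigl(\hat{L}_{2}^{\dagger}\hat{L}_{1}
-\hat{L}_{1}^{\dagger}\hat{L}_{2}\bigr),\ \hat{L}_{1}+\hat{L}_{2}\Bigr).
\end{equation}
A single-mode (or one-dimensional) oscillator $G_{j}$ is a linear quantum system
that involves only $\hat{\xi}_{j}=[\hat{q}_{j}\;\hat{p}_{j}]^{\top}$. The pure case
of the next result is \cite[Theorem~1]{MWPY18}.

\begin{thm}\label{thm1}
Every zero-mean Gaussian state of $N$ modes, pure or mixed, is uniquely generated
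by a cascade $G_{N}\lhd\cdots\lhd G_{1}$ of single-mode oscillators with zero
Hamiltonians. The number of channels can be taken to be $\rank W$, which equals $N$
for a pure state.
\end{thm}

\begin{proof}
By~\eqref{W} there is a matrix $C$, with $\rank W$ rows, such that
\begin{equation}\label{gram}
C^{\dagger}C=\Sigma^{\top}W\Sigma=\Sigma^{\top}V\Sigma+\tfrac{i}{2}\Sigma .
\end{equation}
For a pure state, $\rank W=N$ by~\eqref{U}. The system $(0,C\hat{x})$ has
$\A=\frac12\Sigma^{2}=-\frac12I_{2N}$, and \eqref{lyap} reads $-V+V=0$. So it
uniquely generates the state.

To see that this system is a cascade, split $C\hat{x}=\sum_{j}\hat{L}_{j}$ by modes,
with $\hat{L}_{j}=C_{j}\hat{\xi}_{j}$, and put $G_{j}=(0,\hat{L}_{j})$. For $j\ne k$
the entries of $\hat{\xi}_{j}$ commute with those of $\hat{\xi}_{k}$, so
\[
\tfrac{1}{2i}\bigl(\hat{L}_{j}^{\dagger}\hat{L}_{k}
-\hat{L}_{k}^{\dagger}\hat{L}_{j}\bigr)
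=\hat{\xi}_{j}^{\top}\im(C_{j}^{\dagger}C_{k})\,\hat{\xi}_{k}.
\]
This is zero, because $\im(C^{\dagger}C)=\frac12\Sigma$ has no nonzero entry linking
different modes. Hence no application of~\eqref{series} creates a Hamiltonian, and
$G_{N}\lhd\cdots\lhd G_{1}=(0,C\hat{x})$.
\end{proof}

\begin{rem}\label{rem1}
For a pure state, one solution of~\eqref{gram} is $C=iU^{\dagger}\Sigma/\sqrt2$. Up
to the factor $\sqrt2$, this is the coupling matrix used in~\cite{MWPY14,MWPY18}. In
that case the system is theirs and only the argument is different.
\end{rem}

\subsection{Example}

\begin{exmp}
Let $V_{0}$ be the covariance matrix of the two-mode squeezed state, with $X=0$ and
$Y=\left[\begin{smallmatrix}\cosh2\alpha&-\sinh2\alpha\\
-\sinh2\alpha&\cosh2\alpha\end{smallmatrix}\right]$. Write $c=\cosh\alpha$,
$s=\sinh\alpha$ and $\hat{a}_{j}=(\hat{q}_{j}+i\hat{p}_{j})/\sqrt2$. The solution
$C_{0}$ given in Remark~\ref{rem1} satisfies
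$C_{0}\hat{x}=[\,c\hat{a}_{1}-s\hat{a}_{2}^{\ast}\;\;\;
c\hat{a}_{2}-s\hat{a}_{1}^{\ast}\,]^{\top}$.
Now take the mixed target $V=(2n+1)V_{0}$ with $n>0$, and put $\mu=\sqrt{n+1}$,
$\nu=\sqrt{n}$. Stacking $\mu C_{0}$ on $\nu\bar{C}_{0}$ solves~\eqref{gram}, so the
target is generated by $(0,\hat{L}_{2})\lhd(0,\hat{L}_{1})$, where
\[
\hat{L}_{1}=\begin{bmatrix}\mu c\,\hat{a}_{1}\\-\mu s\,\hat{a}_{1}^{\ast}\\
\nu c\,\hat{a}_{1}^{\ast}\\-\nu s\,\hat{a}_{1}\end{bmatrix},\qquad
\hat{L}_{2}=\begin{bmatrix}-\mu s\,\hat{a}_{2}^{\ast}\\\mu c\,\hat{a}_{2}\\
-\nu s\,\hat{a}_{2}\\\nu c\,\hat{a}_{2}^{\ast}\end{bmatrix}.
\]
As the proof predicts, $\hat{L}_{2}^{\dagger}\hat{L}_{1}
=-(2n+1)sc\,(\hat{a}_{1}\hat{a}_{2}+\hat{a}_{1}^{\ast}\hat{a}_{2}^{\ast})
=\hat{L}_{1}^{\dagger}\hat{L}_{2}$.
\end{exmp}

\section{The locally dissipative realization}

\subsection{The realization theorem}

A linear quantum system is \emph{locally dissipative} if each of its Lindblad
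operators involves only one mode. Different Lindblad operators may involve
different modes, and the quadratic Hamiltonian is unrestricted. The next result is
\cite[Theorem~2]{MWPY18}.

\begin{thm}\label{thm2}
The zero-mean pure Gaussian state of $N$ modes with graph $Z$ is uniquely generated
by some $N$-mode locally dissipative system if and only if there is an index $\ell$
such that
\begin{equation}\label{isolated}
Z_{\ell j}=Z_{j\ell}=0\quad\text{for all }j\ne\ell .
\end{equation}
In that case the single Lindblad operator
$\hat{p}_{\ell}-Z_{\ell\ell}\hat{q}_{\ell}$ is enough.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Let $v=Y^{1/2}e_{\ell}\ne0$. Choose an orthonormal basis of
$\mathbb{R}^{N}$ in which the coordinates $v_{1},\dots,v_{N}$ of $v$ are all
nonzero. Let $F$ be the real matrix that is lower triangular in this basis, with
entries $-v_{j}^{2}$ on the diagonal and $-2v_{j}v_{k}$ below it. Then $F$ is
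Hurwitz and
\[
F+F^{\top}=-2vv^{\top}.
\]
Both properties are unchanged when we return to the standard basis. Put
\[
\A=S\diag[F,F]\,S^{-1},\qquad
C=v^{\top}U^{\dagger}\Sigma=e_{\ell}^{\top}[\,-Z\;\;I_{N}\,].
\]
The matrix $\A$ is real and Hurwitz. We have $\Sigma C^{\dagger}=Uv$, and
\eqref{U} gives $\A U=UF$. Therefore
\[
\A W+W\A^{\top}=\tfrac12U(F+F^{\top})U^{\dagger}
=-(Uv)(Uv)^{\dagger}=-\Sigma C^{\dagger}C\Sigma^{\top}.
\]
By Lemma~\ref{lem}, $\A$ and $C$ belong to a linear quantum system that uniquely
generates the state. By~\eqref{isolated}, its only Lindblad operator is
$C\hat{x}=\hat{p}_{\ell}-Z_{\ell\ell}\hat{q}_{\ell}$.

\emph{Necessity.} Let a locally dissipative system uniquely generate the state, so
that \eqref{clyap} holds by Lemma~\ref{lem}. By~\eqref{U}, the matrix
$T=\left[\begin{smallmatrix}Z\\-I_{N}\end{smallmatrix}\right]$ satisfies $WT=0$ and
$T^{\dagger}W=0$. Multiplying~\eqref{clyap} by $T^{\dagger}$ on the left and by $T$
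on the right leaves $(C\Sigma^{\top}T)^{\dagger}(C\Sigma^{\top}T)=0$. Hence
\begin{equation}\label{dark}
C\Sigma^{\top}T=C\begin{bmatrix}I_{N}\\Z\end{bmatrix}=0 .
\end{equation}
Moreover $C\ne0$, since otherwise $\A=\Sigma M$ would have trace zero and could not
be Hurwitz. By locality, a nonzero row of $C$ has the form
$[\,a e_{\ell}^{\top}\;\;b e_{\ell}^{\top}\,]$ for some $\ell$ and some
$(a,b)\ne(0,0)$. For this row, \eqref{dark} says that
$a e_{\ell}^{\top}+b e_{\ell}^{\top}Z=0$. Thus $b\ne0$, and the $\ell$th row of $Z$
is a multiple of $e_{\ell}^{\top}$. As $Z$ is symmetric, \eqref{isolated} follows.
\end{proof}

\begin{rem}
The proof does not need the Hamiltonian, but it is easy to recover. Let
$\Omega=F+vv^{\top}$, the skew-symmetric part of $F$. From
$M=\Sigma^{\top}\A-\im(C^{\dagger}C)$ and $CS=v^{\top}[\,-iI_{N}\;\;I_{N}\,]$ we get
\begin{equation}\label{ham}
S^{\top}MS=\begin{bmatrix}0&-\Omega\\\Omega&0\end{bmatrix},\qquad
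\hat{H}=(\hat{p}-X\hat{q})^{\top}Y^{-1/2}\,\Omega\,Y^{1/2}\hat{q},
\end{equation}
where $\hat{q}$ and $\hat{p}$ are the two halves of $\hat{x}$. Physically, the
triangular form of $F$ is the drift of $N$ empty cavities placed in series on one
channel. The system is thus a cascade of collective modes, chosen so that their
joint vacuum is the target and their total coupling operator is local.
\end{rem}

\begin{rem}
If the basis is chosen so that $v_{1}=\dots=v_{N}$, every eigenvalue of $\A$ equals
$-Y_{\ell\ell}/N$. For the same $C$, no quadratic Hamiltonian moves the whole
spectrum further to the left, since $\tr(\Sigma M)=0$ makes $\tr\A=-2Y_{\ell\ell}$
independent of $M$. The idea of sharing a fixed trace equally among the eigenvalues
is used for classical diffusions in~\cite{LNP13,GM16}.
\end{rem}

\subsection{Example}

\begin{exmp}
Let $Z=X+iyI_{4}$ with $y>0$ and $X_{4j}=0$ for $j\ne4$. This family contains the
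cluster state of \cite[Example~2]{MWPY18}. Here $v=\sqrt{y}\,e_{4}$. As the basis we
take the columns of the orthogonal matrix $O$ below, so that every
$v_{j}=\sqrt{y}/2$:
\[
O=\frac12\begin{bmatrix}1&-1&-1&1\\1&-1&1&-1\\1&1&-1&-1\\1&1&1&1\end{bmatrix}.
\]
The construction gives
\[
F=-\frac{y}{4}\,O\begin{bmatrix}1&0&0&0\\2&1&0&0\\2&2&1&0\\2&2&2&1\end{bmatrix}O^{\top}
=\frac{y}{4}\begin{bmatrix}0&0&1&0\\0&0&0&1\\-1&0&0&2\\0&-1&-2&-4\end{bmatrix}.
\]
With $\hat{r}=\hat{p}-X\hat{q}$, formula~\eqref{ham} yields the system
\[
\hat{H}=\frac{y}{4}\bigl(\hat{r}_{1}\hat{q}_{3}-\hat{r}_{3}\hat{q}_{1}
+\hat{r}_{2}\hat{q}_{4}-\hat{r}_{4}\hat{q}_{2}
+2\hat{r}_{3}\hat{q}_{4}-2\hat{r}_{4}\hat{q}_{3}\bigr),\qquad
\hat{L}=\hat{p}_{4}-(X_{44}+iy)\hat{q}_{4}.
\]
It uniquely generates the state, and all eight eigenvalues of its drift matrix equal
$-y/4$.
\end{exmp}

\section{Conclusion}

Both realization theorems of~\cite{MWPY18} follow from elementary properties of
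$W=V+\frac{i}{2}\Sigma$. Its positivity and the form of its imaginary part give a
cascade realization of every zero-mean Gaussian state. For a pure state, its kernel
shows that local dissipation requires an isolated vertex in the graph, and its
factorization, together with a triangular matrix, shows that an isolated vertex
suffices. As in~\cite{MWPY18}, locality constrains only the Lindblad operators: the
Hamiltonian~\eqref{ham} need not be passive or sparse.

\end{document}
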